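# Beyond Control Contraction Metrics: A Generic Obstruction to Uniform Tracking in Highly Underactuated Multi-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control contraction metric certifies that all trajectories of a nonlinear system can be tracked with a common overshoot constant. We show that this guarantee is itself exceptional when there are several inputs and many more states. There is an absolute constant $C_0$ such that, for $m\ge2$ inputs and $n\ge C_0m$ states, a Baire-generic smooth input matrix admits no common overshoot bound on any open set, whatever the drift. The reference inputs are unrestricted in size. The controller may be dynamic or noncausal, provided its corrections tend to zero in $L^1$ with the initial error. Such systems have no Riemannian or smooth strongly convex Finsler control contraction metric, even locally. The proof finds chaotic families of abnormal extremals in arbitrarily small regions, and turns two of them into an unstable loop that is almost uncontrollable.

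## I. Introduction

For a stabilizable linear system, one feedback gain gives the same bound on the tracking error along every feasible motion. Manchester and Slotine [1] extended this guarantee to nonlinear systems that possess a *control contraction metric* (CCM). Subject to a technical condition added in [2], a CCM yields a rate and an overshoot that are valid for all target trajectories, however large the inputs that generate them.

The method has since been extended to Finsler metrics [3], dynamic controllers [4] and Lie groups [5]. It is natural to ask whether a sufficiently general certificate could give the same guarantee for most systems, at least in a small region around a stabilizable equilibrium.

The main result of this paper is that it cannot, if there are at least two inputs and the ratio of states to inputs exceeds an absolute constant. For a generic smooth input matrix, every open set contains targets that force arbitrarily large overshoot. This holds for every drift, and for every controller whose corrections vanish with the initial error. Any sufficient condition for the guarantee of [1] is therefore satisfied only by a meagre set of input matrices in these dimensions.

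The closest earlier results known to us concern particular certificates or asymptotic convergence. Montgomery [6] showed that a generic distribution with $m(n-m)>n$ has no frame generating a finite-dimensional Lie algebra. This excludes the Killing-field condition C2 of [1], but not the general CCM condition. Kruglikov and Matveev [7] proved, by localized perturbations, that generic geodesic flows have no nontrivial polynomial integrals. Lizárraga [8] gave conditions under which no continuous feedback asymptotically stabilizes all trajectories. The obstruction found here concerns boundedness of the error alone, and it survives both a strongly stable drift and advance knowledge of the target.

The proof uses abnormal extremals, along which the linearized system loses controllability. We borrow the Pfaffian description of these curves (see [9]), the horseshoe of the Hénon map [10], and Franks' device of changing a derivative along an orbit without moving the orbit [11]. That abnormal curves in nilpotent groups can be very complicated is known from [12]. The new step is to use their exponential abundance to close a loop so accurately that a $C^\infty$-small perturbation dominates the closing error.

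## II. Preliminaries and Problem Setup

We consider systems
$$\dot x=f(x,t)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $f$ and $B=[b_1,\dots,b_m]$ smooth and $u$ piecewise continuous. A prime denotes transposition, and
$$A_0=\sum_i u_i\frac{\partial b_i}{\partial x},\qquad A=\frac{\partial f}{\partial x}+A_0 .$$
A property is *generic* if it holds on a countable intersection of open dense subsets of $C^\infty(\mathbb R^n,\mathbb R^{n\times m})$. Either the compact-open or the Whitney $C^\infty$ topology may be used. Both are Baire, and all our perturbations are supported in a fixed ball.

A *target* in an open set $\mathcal O$ is a solution $(x^\star,u^\star)$ of (1) on a finite interval $[0,T]$ with $x^\star(t)\in\mathcal O$.

**Definition 1.** A number $R$ is an *overshoot bound on $\mathcal O$* if, for every target in $\mathcal O$ and every $\kappa>0$, each initial state sufficiently close to $x^\star(0)$ admits an input such that
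$$\max_{[0,T]}|x-x^\star|\le R\,|x(0)-x^\star(0)|,\qquad \int_0^T|u-u^\star|\,dt\le\kappa.\tag{2}$$

No convergence or causality is required, and the meaning of "sufficiently close" may depend on the target and on $\kappa$. The second inequality follows from the first for any continuous feedback that returns $u^\star$ on the target, as the feedback of [1] does. Some such requirement is needed, since large oscillatory inputs can move a bracket-generating system approximately along any curve [13].

For a word $I$ in the letters $1,\dots,m$, define $b_{iI}=[b_i,b_I]$ and $h_I=\eta'b_I(x)$. Along the *adjoint system*
$$\dot x=B(x)u,\qquad\dot\eta=-A_0'\eta,\tag{3}$$
these functions satisfy
$$\dot h_I=\sum_i u_ih_{iI}.\tag{4}$$
A solution of (3) with $\eta\ne0$ and $\eta'B(x)\equiv0$ is an *abnormal extremal*.

We use the following form of Chow's theorem [14], [15]. If the brackets of length at most $n$ span $\mathbb R^n$ at $x_0$, then any two points $x,\tilde x$ near $x_0$ are joined by a solution of $\dot x=Bu$ with $\int|u|\le C|x-\tilde x|^{1/n}$.

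## III. A Generic Obstruction to Uniform Tracking

The obstruction is measured by a quantity that depends only on $B$. A *test path* in $\mathcal O$ is a solution of $\dot x=B(x)u$ on an interval $[0,S]$, together with a nowhere-zero Lipschitz covector $\eta$ satisfying $\eta'B(x)=0$. We require that $x$ stay in $\mathcal O$ and that $B$ have rank $m$ along it. Define its *defect* $\mathcal D$ and the number $R_*$ by
$$\mathcal D=\int_0^S|\dot\eta+A_0'\eta|\,ds,\qquad R_*(B,\mathcal O)=\sup\frac{|\eta(0)|}{|\eta(S)|+\mathcal D},\tag{5}$$
where the supremum is over test paths, and is zero if there are none.

When the defect is small, a controller has little influence on $\eta'(x-x^\star)$. If $\eta$ also shrinks, the error must grow.

To treat metrics at the same time, call $\Phi(x,\eta)$ an *invariant gauge* if it is positive, $C^1$ and positively homogeneous of degree one for $\eta\neq0$, and
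$$\eta'B=0\ \Longrightarrow\ \frac{\partial\Phi}{\partial x}b_i=\frac{\partial\Phi}{\partial\eta}\Big(\frac{\partial b_i}{\partial x}\Big)'\eta,\qquad i=1,\dots,m.\tag{6}$$

**Proposition 1.** *Let $\mathcal O$ be open.*

1. *For each $R\ge0$, the set of $B$ with $R_*(B,\mathcal O)>R$ is open.*
2. *For any drift, every overshoot bound on $\mathcal O$ is at least $R_*(B,\mathcal O)$.*
3. *If an invariant gauge exists on $\mathcal O$, then $R_*$ is finite on every ball whose closure lies in $\mathcal O$.*

All proofs are given in the appendix. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for $m\ge2$ and $n\ge C_0m$, a generic smooth $B$ satisfies $R_*(B,\mathcal O)=\infty$ for every nonempty open set $\mathcal O$. For such $B$ and every smooth drift $f$, system (1) has no overshoot bound on any nonempty open set.*

**Corollary 1.** *For such $B$ and every $f$, no nonempty open set carries a CCM in the sense of [1], even a time-varying one. The same holds for the Finsler CCMs of [3] given by the square of a smooth, strongly convex Finsler norm.*

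By Proposition 1, the task is to make $R_*$ large by a small perturbation. The construction has three steps.

*1) Many extremals in a small region.* When $n$ is large, a covector can assign arbitrary values to many brackets. The abnormal extremals of $B$ at a small scale can then imitate a periodically kicked particle. Its horseshoe supplies $2^N$ different extremals at a scale that is only polynomially small in $N$.

*2) An almost closed loop.* By the pigeonhole principle, two of these extremals have exponentially close initial and final data. Following one forwards and the other backwards gives a closed test path with exponentially small defect.

*3) An unstable multiplier.* The two extremals are polynomially far apart somewhere. An exponentially small perturbation there makes the covector shrink on each circuit, by much more than the defect.

**Remark 1.** The targets in [1] are forward complete. Restricting to these does not change Theorem 1. By Lemma 3, a generic $B$ is bracket generating on some ball inside any given open set. Any target in that ball can be continued forever, by steering quickly towards the centre whenever the drift has carried it a fixed distance away.

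## IV. Scope of the Obstruction

The next result shows that restrictions of the kind made in Theorem 1 are necessary.

**Proposition 2.** *Suppose that $f$ is time-invariant, $f(0)=0$, $B(0)$ has rank $m$, and the linearization at the origin is stabilizable.*

1. *There are $c,R>0$ such that the requirement of Definition 1 is met for all targets with $|x^\star|(1+|u^\star|)\le c$.*
2. *If $m=1$, or if the columns of $B$ span a contact distribution, then an overshoot bound exists on a neighbourhood of the origin.*

Thus unrestricted reference inputs are essential, as is the hypothesis $m\ge2$. The contact condition is open, so the theorem also fails for $n=m+1$ with $m$ even.

Our constant $C_0$ is large and comes from a polynomial approximation that we have not made explicit. The exact range of dimensions remains open. We also make no claim about genericity among analytic input matrices or polynomials of fixed degree.

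## V. Illustrative Example

The effect of an unstable abnormal loop can be seen with three states. For $z,u\in\mathbb R^2$, write $z\times u=z_1u_2-z_2u_1$, and consider
$$\dot z=u,\qquad\dot y=z_1+\sigma y\,(z\times u).$$
For $\sigma=0$ this is a controllable linear system, so it has a constant CCM.

For $\sigma>0$, take $z^\star=(\cos Ut,\sin Ut)$ and the corresponding periodic solution $y^\star$, which satisfies $|y^\star|\le1/U$. Along the differential dynamics, $\psi=\delta_y-\sigma y^\star(z^\star\times\delta_z)$ obeys
$$\dot\psi=\sigma U\psi+\delta_{z_1}-\sigma z_1^\star(z^\star\times\delta_z)-2\sigma y^\star(u^\star\times\delta_z).$$
The input variation does not appear, and the last three terms together have magnitude at most $(1+3\sigma)|\delta_z|$. Apply inequality (7) below with $\eta'\delta_x=e^{-\sigma Ut}\psi$ and let $T\to\infty$. This gives
$$R\ge\frac{\sigma U}{1+3\sigma}.$$
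Hence any $\sigma>0$ destroys the common overshoot bound.

In this example the distribution is contact off the plane $y=0$, so the obstruction is confined to a thin set. In the dimensions of Theorem 1 it is generically present in every open set.

## Appendix

**Proof of Proposition 1.** Fix a test path whose ratio in (5) exceeds $R$. For $\tilde B$ near $B$ and small $\theta\ge0$, solve
$$\frac{d\tilde x}{ds}=\theta f(\tilde x,\theta s)+\tilde B(\tilde x)u,\qquad\tilde x(0)=x(0).$$
Let $\tilde\eta$ be the orthogonal projection of $\eta$ onto $\ker\tilde B(\tilde x)'$. As $\tilde B\to B$ in $C^1$ near the path and $\theta\to0$, the pair $(\tilde x,\tilde\eta)$ and its derivative converge uniformly to those of $(x,\eta)$. Taking $\theta=0$ proves claim 1.

Next, let $R$ be an overshoot bound, and let $\eta$ be a Lipschitz covector annihilating $B$ along a target. The error $e=x-x^\star$ satisfies
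$$\dot e=Ae+B(x^\star)(u-u^\star)+O\big(|e|^2+|e||u-u^\star|\big),$$
with constants depending on the target. Take $e(0)$ of length $d$ in the direction $\eta(0)$, and integrate $\frac d{dt}(\eta'e)$ using (2). The remainder contributes $O(d^2+d\kappa)$. Dividing by $d$, and letting $d\to0$ and then $\kappa\to0$, gives
$$|\eta(0)|\le R\Big(|\eta(T)|+\int_0^T|\dot\eta+A'\eta|\,dt\Big).\tag{7}$$
If a test path had ratio greater than $R$, take $\tilde B=B$ and small $\theta>0$ above. The target $x^\star(t)=\tilde x(t/\theta)$, $u^\star(t)=u(t/\theta)/\theta$, with covector $\tilde\eta(t/\theta)$, would violate (7). This proves claim 2.

Finally, (6) gives $\dot\Phi=\frac{\partial\Phi}{\partial\eta}(\dot\eta+A_0'\eta)$ along a test path. Over a compact ball, $c|\eta|\le\Phi\le C|\eta|$ and $|\partial\Phi/\partial\eta|\le C$. Hence $R_*\le C/c$. ∎

We write $\Omega=(h_{ij})$, a skew-symmetric $m\times m$ matrix, and $\operatorname{Pf}$ for the Pfaffian.

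**Lemma 1.** *There is a polynomial map $v$ of the $h_I$ of lengths two and three with the following properties.*

1. *Suppose that initially $\eta\ne0$, all $h_i=0$, and, if $m$ is even, $\operatorname{Pf}\Omega=0$. Then (3), with $u$ any constant multiple of $v$, generates an abnormal extremal.*
2. *Let $m_0\in\{2,3\}$ have the parity of $m$. Suppose $\Omega=\operatorname{diag}(\Omega_0,J)$, with $\Omega_0$ of size $m_0$, and $h_{ijk}=0$ unless $i,j,k\le m_0$. Then $v$ is the corresponding map for $m_0$ inputs, padded with zeros and multiplied by $\operatorname{Pf}J$ ($m$ odd) or $(\operatorname{Pf}J)^2$ ($m$ even).*

*Proof.* By (4), $\dot h_i=-(\Omega u)_i$. For odd $m$, let $v_i$ be $(-1)^{i+1}$ times the Pfaffian of $\Omega$ with row and column $i$ removed. Then $\Omega v=0$.

For even $m$, the skew matrix $\Omega^\#=(\operatorname{Pf}\Omega)\Omega^{-1}$ is polynomial in $\Omega$. Set
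$$r_i=\sum_{j<k}\frac{\partial\operatorname{Pf}}{\partial\Omega_{jk}}h_{ijk},\qquad v=\Omega^\#r.$$
Then $\frac d{ds}\operatorname{Pf}\Omega=r'u=0$ and $\Omega v=(\operatorname{Pf}\Omega)r=0$. This proves claim 1. Claim 2 follows because the Pfaffian is multiplicative over diagonal blocks, with the empty Pfaffian equal to one. ∎

We next construct a model with $m_0$ inputs and states $(z_1,z_2,q,y)$. Its fields have the form
$$\hat b_i=\partial_{z_i}+\alpha_i(z)\partial_q+\gamma_i(z,q)\partial_y\quad(i=1,2),\qquad\hat b_3=\partial_q+\gamma_3(z,q)\partial_y,\tag{8}$$
with $\hat b_3$ present only if $m_0=3$. Let $\hat b_*$ denote $\hat b_3$ if $m_0=3$ and $[\hat b_1,\hat b_2]$ if $m_0=2$.

Put $\zeta=(z,q)$ and use polar coordinates $z=(\rho+p)(\cos2\pi\phi,\sin2\pi\phi)$. Define
$$\mathcal K=\{\zeta:|q|,|p|\le\rho-1\},\qquad Q_\pm=\{(q,p):\pm q\in[\tfrac12,\tfrac32],\ |p|\le4\},$$
and $g(q)=10(q^2-1)$.

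**Lemma 2.** *For $m_0=2,3$, there are $\rho>5$, $\nu>0$ and polynomial fields (8) with the following properties.*

1. *All sufficiently long brackets vanish.*
2. *Over $\mathcal K$, the fields $\hat b_1,\hat b_2,\hat b_*,\partial_y$ form a basis.*

*Let $\vartheta(\zeta)$ be the covector that equals one on $\partial_y$ and annihilates the other three fields. Let $v_0(\zeta)$ be the value of $v$ at this covector, times a suitable fixed sign. Let $F$ be the $\zeta$-component of $\hat Bv_0$.*

3. *Any $C^1$ curve in $\mathcal K$ with $|\dot\zeta-F(\zeta)|\le\nu$ has $\dot\phi\ge\nu$. If it starts at an integer value of $\phi$ with $(q,p)\in Q_+\cup Q_-$, it avoids $\partial\mathcal K$ during the next lap. Its values $(q^+,p^+)$ at the end of that lap satisfy*
$$|p^+-p-g(q)|\le\tfrac14,\qquad|q^+-q-p-g(q)|\le\tfrac14.\tag{9}$$

*Proof.* Let $V=10\chi(\phi)(q^3/3-q)$, where $\chi\ge0$ is smooth and 1-periodic, with unit mass concentrated just to the right of each integer. As the support of $\chi$ shrinks, the period map of
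$$\frac{dq}{d\phi}=p,\qquad\frac{dp}{d\phi}=V_q\tag{10}$$
converges, uniformly on compact sets, to $(q,p)\mapsto(q+p+g(q),\,p+g(q))$. Fix $\chi$ so that the error on $Q_\pm$ is below $1/8$. Fix $\rho$ so that solutions from $Q_\pm$ remain in the interior of $\mathcal K$ for one period.

We first define smooth fields of the form (8) over a neighbourhood of $\mathcal K$:
$$\begin{aligned}
m_0=2:&\quad\dot z=u,\quad\dot q=p\dot\phi,\quad\dot y=(\tfrac12p^2+V)\dot\phi;\\
m_0=3:&\quad(\dot z,\dot q)=u,\quad\dot y=p\dot q+(V-\tfrac12p^2)\dot\phi.
\end{aligned}$$
Set
$$\vartheta=dy-p\,dq+(\tfrac12p^2-V)d\phi,\qquad X_0=\partial_\phi+p\partial_q+(\tfrac12p^2+V)\partial_y.$$
In both cases $\vartheta$ annihilates the input fields, and $X=X_0+V_q\partial_p$ lies in their span. Direct calculation gives $d\vartheta(X,\cdot)=0$. The integral curves of $X$, with covector $\vartheta$, are therefore abnormal extremals.

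For $m_0=3$, the matrix $\Omega$ represents $-d\vartheta$ on $\ker\vartheta$ and has rank two. Thus $v\ne0$ spans its kernel, and $\hat Bv$ is a nonzero multiple of $X$.

For $m_0=2$, the distribution is spanned by $X_0$ and $\partial_p$, and
$$[X_0,\partial_p]=-\partial_q-p\partial_y,\qquad[\partial_p,[X_0,\partial_p]]=-\partial_y.$$
So $\vartheta$ annihilates all brackets of length two but not all of length three. Hence $r\neq0$, and $v$ spans the line $r'u=0$. The input generating $X$ lies on this line because $h_{12}\equiv0$ along its extremals. Again $\hat Bv$ is a nonzero multiple of $X$.

Claim 2 holds for these smooth fields. With the appropriate sign, $F$ is a positive multiple of the field of (10). Gronwall's inequality then gives claim 3 with some tolerance $2\nu$.

Now approximate $\alpha_i(z)$ and $\gamma_i(z,q)$ by polynomials in $C^2$ over $\mathcal K$. Brackets of length at most three change uniformly little. So claim 2 persists and $F$ changes by less than $\nu$, which gives claim 3.

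For claim 1, give $z$ degree one. Give $q$ a degree exceeding those of the $\alpha_i$, and $y$ a degree exceeding those of the $\gamma_i$. Each field lowers the degree of a polynomial by at least one, so brackets longer than the degree of $y$ vanish. ∎

Fix an even integer $w\ge6$ such that brackets of length at least $w$ vanish in both models. This is an absolute constant, and we take $C_0=w^23^w$.

Given $m\ge2$, choose $m_0$ of the same parity. Call the letters $i\le m_0$ *light*, with weight $|i|=1$, and the others *heavy*, with weight $w/2$. The weight $|I|$ of a word is the sum over its letters.

Let $\mathcal I$ be the set of words of weight at most $w$ having at most one heavy letter. The only other words of weight at most $w$ are pairs of heavy letters. Let $\mathfrak g$ be the span of the brackets indexed by $\mathcal I$ in the free Lie algebra. Counting words gives
$$\dim\mathfrak g\le\sum_{l=1}^w l\,m\,3^{l-1}<C_0m.$$

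**Lemma 3.** *Let $m\ge2$, $n\ge C_0m$ and $x_0\in\mathbb R^n$. An open dense set of $B$ satisfies the following conditions.*

- **G1:** *The evaluation map $\mathfrak g\to\mathbb R^n$, $I\mapsto b_I(x_0)$, is injective.*
- **G2:** *Some $\eta_0\ne0$ annihilates its image and makes $J=(\eta_0'b_{ij}(x_0))_{i,j>m_0}$ nonsingular.*
- **G3:** *The brackets of length at most $n$ span $\mathbb R^n$ at $x_0$.*

*Proof.* Let $G$ be the matrix of the evaluation map in a fixed basis. For a fixed vector $e$, put
$$\eta_0=\det(G'G)\,\big(e-G(G'G)^{-1}G'e\big).$$
Then $\det(G'G)\,|\eta_0|^2\operatorname{Pf}J$ is a polynomial in a finite jet of $B$ at $x_0$. Where it is nonzero, G1 and G2 hold.

To see that it is not identically zero, make $\mathfrak g$ a Lie algebra by discarding brackets of weight above $w$ or with two or more heavy letters. Extend it centrally using a nonsingular skew form on the span of the heavy letters. This form, extended by zero on light letters and commutators, is a cocycle. The left-invariant fields of the extension, with extra coordinates added to reach dimension $n$, give a nonzero value when $e$ is the central coordinate covector.

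Condition G3 follows from $\det[b_1,b_2,\operatorname{ad}_{b_1}b_2,\dots,\operatorname{ad}_{b_1}^{n-2}b_2]\ne0$, which holds for the chained system. A product of nonzero polynomials is nonzero on an open dense set of jets. Small changes of a jet are realized by small perturbations supported near $x_0$. ∎

In the next two lemmas, $B$ is fixed and satisfies G1–G3, $N$ is a large integer, and
$$\epsilon=N^{-w-1}.$$
Constants may depend on $B$, but not on $N$ or on the extremal considered.

**Lemma 4.** *For each $\beta\in\{\pm1\}^N$ there is an abnormal extremal starting at $x_0$, of duration $O(N)$, with input $\bar u_i=\epsilon^{|i|}u_i$, such that:*

1. *$(x,\eta)=(x_0,\eta_0)+O(\epsilon N)$, and $u$ and each of its derivatives are $O(1)$;*
2. *the curve $\dot z=(u_1,u_2)$, $z(0)=(\rho,0)$, stays in $|p|\le\rho-1$, and its angle $\phi$ runs from $0$ to $2N$ with $\dot\phi\ge\nu$;*
3. *$\beta_l\,p\ge\frac12$ when $\phi=2l-1$, for $l=1,\dots,N$.*

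*Proof.* *Initial data.* The functions $H_I=\epsilon^{|I|-w}h_I$ satisfy $\dot H_I=\sum_i u_iH_{iI}$, so Lemma 1 applies to them. Use the feedback $u=v(H)/c_J$, where the constant $c_J$ is the factor in Lemma 1(2) for the matrix $J$ of G2, times the sign from Lemma 2.

For $q_0\in[-\frac32,\frac32]$, start the model at $\phi=p=y=0$, $q=q_0$, with covector $\hat\eta=\vartheta$. Drive its adjoint system by the light components of the same input $u(s)$. Define $\hat H_I$ as follows:

- for a light word, $\hat H_I=\hat\eta'\hat b_I$;
- for a pair of heavy letters, $\hat H_{ij}=J_{ij}$;
- for every other word, $\hat H_I=0$.

The assignment $I\mapsto\epsilon^{w-|I|}\hat H_I(0)$, for $I\in\mathcal I$, defines a linear functional on $\mathfrak g$. Indeed, it is $\epsilon^w\hat\eta(0)'$ applied to brackets of the fields $\epsilon^{-1}\hat b_i$ for light $i$ and $0$ for heavy $i$. It is $O(\epsilon)$, because model brackets of length $w$ vanish.

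By G1 and G2, we can therefore choose $\eta(0)=\eta_0+O(\epsilon)$, continuously in $q_0$, so that $H_I(0)=\hat H_I(0)$ for all $I\in\mathcal I$. All $H_i(0)$ vanish. If $m$ is even, the first row of $(H_{ij}(0))$ also vanishes. By Lemma 1 the resulting solution is an exact abnormal extremal.

*Comparison with the model.* Consider an initial interval on which
$$s\le2N/\nu,\qquad\zeta\in\mathcal K,\qquad|u|\le1+\max_{\mathcal K}|v_0|.\tag{11}$$
On this interval $(x,\eta)=(x_0,\eta_0)+O(\epsilon N)$.

The differences $E_I=H_I-\hat H_I$ are initially $O(\epsilon)$, and they remain $O(\epsilon)$ if $|I|>w$. Unless $I$ is a single heavy letter, $\dot E_I=\sum_i u_iE_{iI}$. For a single heavy letter, $E_I\equiv0$. Downward induction on weight, with at most $w$ integrations, gives
$$E_I=O(\epsilon N^w)=O(1/N).$$

Since $H_i\equiv0$, we have $\hat\eta'\hat b_i=O(1/N)$ for light $i$. If $m$ is even, then
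$$0=\operatorname{Pf}(H_{ij})=H_{12}\big(\operatorname{Pf}J+O(1/N)\big)+O(1/N),$$
so $\hat\eta'\hat b_{12}=O(1/N)$ as well. The $y$-component of $\hat\eta$ is constantly one. Lemma 2(2) now gives $\hat\eta=\vartheta(\zeta)+O(1/N)$. By Lemma 1(2),
$$u=(v_0(\zeta),0)+O(1/N),\qquad\dot\zeta=F(\zeta)+O(1/N).$$

For large $N$, the last inequality in (11) is therefore strict. The solution continues as long as the first two conditions hold, and Lemma 2(3) applies to each of the first $2N$ laps that starts in $Q_+\cup Q_-$. Each $H_I$ is bounded independently of $N$. Every derivative of $u$ is a polynomial in finitely many of these functions, which proves claim 1.

*Choice of itinerary.* Let $(q_l,p_l)$ be the values at $\phi=l$, and prescribe signs $\sigma_0,\dots,\sigma_{2N-1}$. We find $q_0$ such that $(q_l,p_l)\in Q_{\sigma_l}$ for every $l<2N$.

Suppose the conditions before index $l$ hold on a compact interval of values of $q_0$, on which $q_l$ is continuous and covers $[-\frac32,\frac32]$. This is true for $l=0$. Choose a subinterval that $q_l$ maps onto $\sigma_l[\frac12,\frac32]$. We have $p_0=0$, and for $l\ge1$, (9) gives
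$$|p_l-(q_l-q_{l-1})|\le\tfrac12.\tag{12}$$
Thus $|p_l|\le\frac72$, and $(q_l,p_l)\in Q_{\sigma_l}$ on this subinterval.

The next lap is then defined, and its endpoint is continuous in $q_0$ because $\dot\phi>0$. By (9), $q_{l+1}\le-\frac{11}4$ where $|q_l|=\frac12$, and $q_{l+1}\ge\frac{27}4$ where $|q_l|=\frac32$. This completes the induction and proves claim 2.

Taking $\sigma_{2l-2}=-\beta_l$ and $\sigma_{2l-1}=\beta_l$ in (12) proves claim 3. ∎

**Lemma 5.** *Let $x^1,x^2$ be extremals from Lemma 4 with different $\beta$. For large $N$ there is a time $s_*$, bounded away from both ends of the domain of $x^1$, with the following property. The ball of radius $\epsilon^3$ about $x^1(s_*)$ misses $x^2$, and meets $x^1$ only at times $s_*+o(1)$.*

*Proof.* The area $a=\frac12\int z\times dz$ has $\dot a=\pi|z|^2\dot\phi$, which is bounded above and away from zero. The two planar curves are thus uniformly Lipschitz functions $z^1(a),z^2(a)$.

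Let the sign sequences differ at index $l$. Let $\bar a$ be the first area at which either curve reaches $\phi=2l-1$, and suppose $|z^1-z^2|<c$ on $[0,\bar a]$, with $c$ small. The angles agree initially, so by continuity they differ by $O(c)$ at $\bar a$. The other curve then reaches $\phi=2l-1$ within a further time $O(c)$. The two values of $p$ at that angle differ by $O(c)$, which contradicts Lemma 4(3) for small $c$.

Hence $|z^1(a_*)-z^2(a_*)|\ge c$ for some $a_*\le\bar a$, with $c>0$ independent of $N$. Let $s_*$ be the corresponding time on $x^1$. It is bounded away from the start because $z^1(0)=z^2(0)$, and from the end because at least one lap remains.

The heavy inputs have total integral $O(\epsilon^3N)$ in absolute value. Second-order Taylor expansion along either extremal gives
$$x(s)=\exp\Big(\epsilon\sum_{i\le m_0}c_ib_i+\epsilon^2\sum_{i<j\le m_0}c_{ij}b_{ij}\Big)x_0+O(\epsilon^3N^3),$$
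where $c_i=\int_0^su_i$, $c_{ij}=\frac12\int_0^s(c_iu_j-c_ju_i)$, and $\exp$ denotes the time-one flow. By G1 this exponential is an embedding near zero, as a function of its coefficients.

We have $z=z(0)+(c_1,c_2)$ and $a=c_{12}+\frac12z(0)\times(c_1,c_2)$. So two points on these extremals within distance $\epsilon^3$ have values of $(z,a)$ within $O(\epsilon N^3)=o(1)$. Both assertions follow. ∎

**Proof of Theorem 1.** By Proposition 1 and a countable base of balls, it suffices to prove that $\{B:R_*(B,\mathcal O)>R\}$ is dense for each ball $\mathcal O$ and each integer $R\ge1$. By Lemma 3, we may start from a $B$ satisfying G1–G3 at the centre $x_0$.

*Two extremals with nearly equal ends.* Set $\tau=2^{-N/(6n^2)}$. For large $N$ the $2^N$ extremals of Lemma 4 lie in $\mathcal O$. Their initial covectors, final states and final covectors lie in a fixed bounded subset of $\mathbb R^{3n}$. Two of them, $(x^1,\eta^1)$ and $(x^2,\eta^2)$, therefore have these data within
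$$O(2^{-N/(3n)})=O(\tau^{2n})$$
of each other. Both start at $x_0$.

*The perturbation.* Take $s_*$ from Lemma 5. Let $P=x^1(s_*)$ and let $\mathsf t$ be the unit tangent there. By Lemma 4 and G1, the speed of $x^1$ is comparable to $\epsilon$, and every derivative of $(x^1,\eta^1)$ is $O(\epsilon)$. Thus $\mathsf t'\dot x^1\ge c\epsilon$ on an interval of fixed length around $s_*$.

For $|x-P|\le\epsilon^3$, the equation $\mathsf t'(x-x^1(s))=0$ has a unique solution $s(x)$ in that interval. Define
$$Y(x)=\eta^1(s(x))'\big(x-x^1(s(x))\big).$$
Its derivatives of order $j$ are $O(\epsilon^{-j})$. At every point of $x^1$ in this ball, $Y=0$ and $\nabla Y=\eta^1$, since $(\eta^1)'\dot x^1=0$.

Let $\omega$ be $u^1(s_*)$ with its heavy components set to zero. Fix a smooth cutoff $\varphi\ge0$, equal to one on $|\xi|\le\frac14$ and supported in $|\xi|\le\frac12$. Set
$$\tilde B(x)=B(x)+\tau\,\varphi\Big(\frac{x-P}{\epsilon^3}\Big)\,Y(x)\,\eta_0\,\omega'.$$
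For each $j$, we have $\|\tilde B-B\|_{C^j}=O(\tau\epsilon^{-3j})$. Since $\tau$ decays exponentially in $N$ and $\epsilon$ polynomially, $\tilde B\to B$ in $C^\infty$.

The second extremal is unaffected. Along the first, $\tilde B=B$, so $x^1$ remains a trajectory with the same input. Moreover,
$$\tilde A_0'\eta^1=A_0'\eta^1+k(s)\eta^1,\qquad k=\tau\varphi\,(\omega'\bar u^1)(\eta_0'\eta^1).$$
Hence $\exp(-\int_0^sk)\,\eta^1$ is an abnormal covector for $\tilde B$.

On the support of the cutoff, $\omega'\bar u^1\ge c\epsilon$ and $\eta_0'\eta^1\ge c$. The curve spends time at least $c\epsilon^2$ where $\varphi=1$. So $\mu=\int k\,ds$ satisfies
$$c\tau\epsilon^3\le\mu\le1$$
for large $N$.

*The test path.* Join the following four pieces.

1. Follow $x^1$ with the covector just constructed. The defect is zero.
2. Join the end of $x^1$ to the end of $x^2$. By G3 and Chow's theorem, this takes an input with $\int|u|=O(\tau^2)$, so the arc misses the support of $\tilde B-B$. Interpolate linearly between the two final covectors, project onto $\ker B'$, and multiply by $e^{-\mu}$. The defect is $O(\tau^2)$.
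3. Follow $x^2$ backwards, with the input negated and covector $e^{-\mu}\eta^2$. The defect is zero.
4. Rest at $x_0$ and interpolate linearly from $e^{-\mu}\eta^2(0)$ to $e^{-\mu}\eta^1(0)$. The defect is $O(\tau^2)$.

This closed test path for $\tilde B$ multiplies the covector by $e^{-\mu}$. Repeat it $L$ times, rescaling the covector on each circuit. The final covector is $e^{-L\mu}\eta^1(0)$, and the total defect is at most $C\tau^2/(1-e^{-\mu})$. Letting $L\to\infty$ in (5) gives
$$R_*(\tilde B,\mathcal O)\ge\frac{c\mu}{\tau^2}\ge\frac{c'\epsilon^3}{\tau}.$$
The right side tends to infinity with $N$, which proves density. The statement about overshoot bounds follows from Proposition 1(2). ∎

**Proof of Corollary 1.** For a Riemannian or strongly convex Finsler metric, let $V(x,\delta,t)$ be half the squared norm. The CCM condition bounds
$$V_t+V_x(f+Bu)+V_\delta A\delta$$
above, for all $u$, whenever $V_\delta B=0$. This expression is affine in $u$, so $V_xb_i+V_\delta\frac{\partial b_i}{\partial x}\delta=0$ there.

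Fix $t$ and let $\frac12\Phi^2$ be the Legendre transform of $V$. With $\eta=V_\delta'$, we have $V_x=-\Phi\Phi_x$ and $\delta=\Phi\Phi_\eta'$. The last identity becomes (6), so $\Phi$ is an invariant gauge. This contradicts Proposition 1(3) and Theorem 1. ∎

**Proof of Proposition 2.** Choose a gain $K$ stabilizing the linearization, with strict Lyapunov matrix $M_0$. Let $M(x)$ be a metric with $M(0)=M_0$, and write $L_XM=\partial_XM+X_x'M+MX_x$. Under $u=u^\star+Ke$,
$$\frac d{dt}\,e'M(x^\star)e=e'\Big(L_fM+MBK+K'B'M+\sum_i u_i^\star L_{b_i}M\Big)e+O(|e|^3).$$
The first three terms have a negative definite sum near the origin.

Since the $b_i(0)$ are independent, we can choose the first derivatives of $M$ so that $L_{b_i}M(0)=0$. The last term is then $O(|x^\star||u^\star|)$. For targets as in claim 1 and small initial errors, $e'Me$ is nonincreasing, which gives (2).

For claim 2, use the flow-box theorem or Darboux's theorem. After local changes of state coordinates and input basis, which preserve the existence of a local overshoot bound, the $b_i$ are left-invariant fields on $\mathbb R^n$ or on a Heisenberg group. Take $M$ to be the right-invariant metric with the required value at the origin. Then $L_{b_i}M\equiv0$, and no restriction on $u^\star$ is needed. ∎
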